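# Exact Convergence Orders of Gaussian ODE Filters on Stiff Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian ODE filters solve differential equations by Gaussian process regression on data generated from their own predictions. They are often applied to stiff equations, but published error bounds deteriorate with the stiffness, and their order in this regime is unknown. We determine it for the $q$-times integrated Wiener prior and every $q\ge1$. Over dissipative problems with a Lipschitz nonlinearity, the worst-case error is of exact order $h^{q+q/(2q+1)}$ in the step size $h$. When the stiff part is a fixed normal matrix, the exponent becomes $q+q/(q+1-\alpha)$, where $\alpha\in[0,1]$ describes its spectrum. The constants are independent of stiffness and dimension. We also show that credible intervals calibrated by maximum likelihood remain wide enough, up to a constant, in the second class, but can be too narrow by a factor $h^{-1/(4q+2)}$ in the first.

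## 1 Introduction

We study the problem of inferring the solution $y:[0,1]\to\mathbb R^d$ of

$$y'(t)=f(t,y(t)),\qquad y(0)=y_0, \tag{1}$$

from finitely many evaluations of $f$ and its Jacobian. This task underlies parameter inference in dynamical models (Kersting et al., 2020a) and probabilistic solvers for partial differential equations (Krämer et al., 2022). A standard tool is the *Gaussian ODE filter* (Schober et al., 2019; Tronarp et al., 2019). It places a prior with $q$ derivatives on $y$, conditions on a linearisation of (1) along a grid of step $h$, and returns a mean together with error bars.

The problem is hardest when (1) is *stiff*, so that the Jacobian of $f$ is large although $y$ is smooth. A bound $Ch^p$ says little here if $C$ grows with the Lipschitz constant of $f$. For a discretised partial differential equation, that constant diverges as the spatial mesh is refined. The relevant quantity is the *uniform order*: the largest $p$ for which $C$ is independent of the stiffness (Frank et al., 1981). Existing theory for ODE filters gives either stability on linear test equations or rates for a fixed $f$. It does not say whether stiffness reduces their order, by how much, or whether their error bars remain reliable.

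We answer these questions with matching upper and lower bounds. Section 3 reduces the error to one posterior covariance, and Section 4 determines its size. The order is reduced, by a fractional amount that depends on the type of stiffness. For example, with $q=2$ the uniform order is $3$ for diffusion, $8/3$ for undamped waves, and $12/5$ when the stiff part may vary in time. Section 5 works through these cases, and the appendices contain all proofs.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2,\|\cdot\|_\infty$ for Lebesgue norms in time. The grid $0=t_0<\dots<t_N=1$ satisfies $h/\kappa\le t_i-t_{i-1}\le h$, and we set

$$\varepsilon:=h^q.$$

For a sequence $r=(r_i)$, let $\|r\|_h^2=h\sum_i|r_i|^2$ and $\|r\|_\infty=\max_i|r_i|$. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend only on $q,\kappa$ and, where they appear, the parameters $L,K,\alpha$ of Section 4. We always assume $h\le h_0$, where $h_0\le1/4$ has the same dependence. Complex equations are identified with real ones of twice the dimension.

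**Gaussian ODE Filters.** Let $\tau$ be the Taylor polynomial of degree $q$ of $y$ at $0$, which implementations compute from $f$. The prior is

$$Y(t)=\tau(t)+\sigma\int_0^t\frac{(t-s)^q}{q!}\,dW(s),$$

with $W$ a standard Wiener process in $\mathbb R^d$. Start from $m_0=\tau$. At step $n$, the filter predicts $\xi_n=m_{n-1}(t_n)$, chooses a matrix $B_n$, and conditions on

$$\Lambda_nY:=Y'(t_n)-B_nY(t_n)=f(t_n,\xi_n)-B_n\xi_n. \tag{2}$$

The function $m_n$ is the posterior mean given the first $n$ conditions, with $\xi_i,B_i$ treated as fixed. It does not depend on $\sigma$ and is computed by Kalman recursions. The choice $B_n=\partial_xf(t_n,\xi_n)$ is called *EK1*. When $f(t,x)=Ax+f_0(t,x)$, the choice $B_n=A$ is called *EKL* (Bosch et al., 2023). With $t_{N+1}:=1$, we measure the error by

$$\mathrm{Err}:=\max_{0\le n\le N}\ \sup_{0\le t\le t_{n+1}}|m_n(t)-y(t)|.$$

This covers the predictions, the filter $m_n(t_n)$ and the smoother $m_N$.

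**Existing Results.** Schober et al. (2019) related the filter with $B_n=0$ to classical methods for $q=1$ and, in steady state, for $q=2$. Kersting et al. (2020b) proved local order $q+1$, and global order one for $q=1$. Tronarp et al. (2021) proved order $q$ for the maximum a posteriori estimate, which requires solving a nonlinear optimisation problem. These bounds are not uniform in the stiffness.

For stiff problems, Tronarp et al. (2019) proved A-stability of EK1, and Bosch et al. (2023) obtained L-stability by changing the prior. Bosch (2026) develops solvers that are both stable and scalable.

Order reduction for classical methods goes back to Prothero and Robinson (1974), whose test equation we use. Fractional orders are known for Runge–Kutta methods applied to partial differential equations (Ostermann and Roche, 1992). We are not aware of an earlier determination of the uniform order of an ODE filter.

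## 3 The Filter as Repeated Kernel Interpolation

Fix $n\ge1$ and define

$$\mathcal H=\{g\in H^{q+1}([0,t_n];\mathbb C^d):g(0)=\dots=g^{(q)}(0)=0\},\qquad \langle u,g\rangle=\int (g^{(q+1)})^*u^{(q+1)}.$$

Let $\mathcal N=\{g\in\mathcal H:\Lambda_ig=0\text{ for }1\le i\le n\}$. We use two standard consequences of the correspondence between Gaussian conditioning and splines (Kimeldorf and Wahba, 1970).

**Posterior Mean.** On $[0,t_n]$, the function $m_n-\tau$ has least norm in $\mathcal H$ subject to $m_n$ satisfying the conditions (2). Hence $m_n-\tau\perp\mathcal N$. In particular, $m_n$ is a polynomial of degree at most $2q+1$ between nodes. After $t_n$, it equals its Taylor polynomial of degree $q$ at $t_n$.

**Posterior Covariance.** For $t\in[0,t_n]$ and $|a|=1$, let $v=v_{n,t,a}\in\mathcal N$ satisfy

$$\langle g,v\rangle=a^*g(t)\qquad\text{for all }g\in\mathcal N. \tag{3}$$

For $\sigma=1$, this is the posterior covariance of $Y(\cdot)$ with $a^*Y(t)$, and $\|v\|_{\mathcal H}$ is the posterior standard deviation of $a^*Y(t)$.

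The error $e=m_n-y$ belongs to $\mathcal H$ and satisfies $\Lambda_ie=\delta_i$, where

$$\delta_i:=f(t_i,\xi_i)-f(t_i,y(t_i))-B_i(\xi_i-y(t_i)).$$

Each step is thus a kernel estimate whose data are perturbed by the errors of earlier ones. Chen et al. (2025) analyse two nested kernel quadratures by showing that such perturbations are not amplified. Here this is needed at all $N$ steps, uniformly in $B_i$. The remaining error is governed by

$$\Gamma:=\sup_{n,t,a}\|v_{n,t,a}^{(q)}\|_\infty,$$

the largest posterior covariance between the solution and its $q$-th derivative.

## 4 Theoretical Results

We begin with the largest class of problems. Throughout, $\varphi(t)=t^{q+1}/(q+1)!$.

**Theorem 1 (Dissipative problems).** *Suppose that:*

1. *$\operatorname{Re}(x^*B_nx)\le L|x|^2$ for all $x$ and $n$.*
2. *$|\delta_n|\le L|\xi_n-y(t_n)|$ for all $n$.*
3. *$y\in C^{q+2}$ and $\|y^{(q+1)}\|_\infty+\int_0^1|y^{(q+2)}|\le V$.*

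*Then*

$$\mathrm{Err}\lesssim V h^{\,q+\frac{q}{2q+1}}.$$

*Conversely, for every grid there is a smooth function $b\le0$ such that EK1, applied to the scalar problem $y'=b(t)(y-\varphi)+\varphi'$ with solution $y=\varphi$, satisfies*

$$|m_N(1)-y(1)|\gtrsim h^{\,q+\frac q{2q+1}}.$$

For constant coefficients, we determine the error over the entire left half-plane. Define

$$\Delta_h(\lambda):=h^{q+1}+\frac{h^{2q}|\lambda|^q}{1+|\operatorname{Re}\lambda|+h^q|\lambda|^{q+1}}. \tag{4}$$

**Theorem 2 (Test equation).** *Let $\operatorname{Re}\lambda\le0$ and apply EK1 to $y'=\lambda(y-\varphi)+\varphi'$ with $y(0)=0$. Then, uniformly in $\lambda$,*

$$\mathrm{Err}\asymp\Delta_h(\lambda),\qquad |m_N(1)-y(1)|\ge c\,\Delta_h(\lambda)-Ch^{q+1}.$$

**Theorem 3 (Semilinear problems).** *Suppose Assumptions 1–3 hold, and also:*

4. *There is a normal matrix $A$ with $\|B_n-A\|\le L$ for all $n$. For some $\alpha\in[0,1]$ and $K\ge1$, its eigenvalues satisfy $\operatorname{Re}\lambda\le0$ and $|\lambda|^\alpha\le K(1+|\operatorname{Re}\lambda|)$.*

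*Then*

$$\mathrm{Err}\lesssim Vh^{p(\alpha)},\qquad p(\alpha):=q+\frac q{q+1-\alpha},$$

*with an extra factor $\sqrt{\log(1/h)}$ only if $\alpha=1$ and some $B_n\ne A$. Conversely, for every $\alpha$ and every grid, some linear problem in $\mathbb R^2$ with $B_n=A$ and $K=V=1$ has $\mathrm{Err}\gtrsim h^{p(\alpha)}$. For $\alpha<1$, this error occurs at $m_N(1)$.*

We next consider the error bars. The usual quasi-maximum likelihood estimate of the scale is

$$\hat\sigma^2=\frac1{Nd}\sum_{n=1}^N z_n^\top\Sigma_n^{-1}z_n,$$

where $z_n$ is the Kalman innovation and $\Sigma_n$ its covariance for $\sigma=1$ (Tronarp et al., 2019). The largest standardised error on the grid, over real unit vectors $a$, is

$$\mathcal Z:=\max_{1\le i\le n\le N}\ \sup_{|a|=1}\frac{|a^\top(m_n-y)(t_i)|}{\hat\sigma\,\|v_{n,t_i,a}\|_{\mathcal H}}.$$

**Theorem 4 (Calibration).** *Let $\vartheta=V/\|y^{(q+1)}\|_2<\infty$, and allow $h_0$ to depend on $\vartheta$.*

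- *Under Assumptions 1–4, $\mathcal Z\lesssim\vartheta\sqrt d$.*
- *Under Assumptions 1–3, $\mathcal Z\lesssim\vartheta\sqrt d\,h^{-1/(4q+2)}$.*
- *On the scalar problem of Theorem 1, $\mathcal Z\asymp h^{-1/(4q+2)}$.*

Slow overconfidence of this kind was studied for ordinary Gaussian process interpolation by Karvonen et al. (2020). Here it occurs for a polynomial solution and with no linearisation error.

The proofs first show that $\mathrm{Err}\lesssim V(\Gamma+h^{q+1})$. This uses an energy argument in the manner of summation by parts (Nordström and Lundquist, 2013), and the integration by parts familiar from kernel superconvergence (Schaback, 1999). The main step for Theorems 2 and 3 localises the posterior covariance at two different time scales, using exponential weights as in Combes and Thomas (1973). The lower bounds construct elements of $\mathcal N$ by multiplying a homogeneous solution by a function that is flat at every node.

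The assumptions place no bound on $\|B_n\|$. Assumptions 1 and 2 hold for EK1 whenever $f(t,x)=A(t)x+f_0(t,x)$, where $x^\top A(t)x\le0$ and $\|\partial_xf_0\|\le L/2$. If $A$ is also constant and normal, Assumption 4 holds for EK1 and EKL with $\alpha=0$ at least. Assumption 3 is the usual one in the study of uniform order, and it excludes fast initial transients.

| Setting | Order | Uniform in stiffness | Matching lower bound |
|---|---|---|---|
| $B_n=0$, $q=1$ (Kersting et al., 2020b) | $1$ | no | no |
| MAP estimate (Tronarp et al., 2021) | $q$ | no | no |
| **Dissipative (Theorem 1)** | $q+\frac q{2q+1}$ | yes | yes |
| **Semilinear (Theorem 3)** | $q+\frac q{q+1-\alpha}$ | yes | yes |

*Table 1: Global convergence orders for a prior with $q$ derivatives.*

**Remark 4.1 (Where the loss occurs).** The worst eigenvalues have modulus $h^{-q/(q+1-\alpha)}$. For $\alpha<1$ they satisfy $|\lambda|h\to0$, so the grid resolves them. When $|\lambda|h\ge1$, (4) gives $\Delta_h(\lambda)\asymp h^{q+1}$. Testing a filter only in the limit of infinite stiffness would therefore miss the order reduction.

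**Remark 4.2 (No tuning to the step size).** Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $|\lambda_k|=2^k$ and $\operatorname{Re}\lambda_k=1-2^{k\alpha}$. Choose the forcing so that $y=\varphi\cdot(1,\frac12,\dots,\frac1d)$, for which $V=2$ suffices. The coordinates decouple, and Theorem 2 gives $\mathrm{Err}\gtrsim h^{p(\alpha)}/\log(1/h)$ simultaneously for all $2^{1-d}\le h\le h_0$.

## 5 Examples

The first three examples are Fourier discretisations of periodic equations, with a globally Lipschitz $C^1$ nonlinearity and the $L^2$ norm in space. The upper bounds hold uniformly in the number of modes. The lower bounds are worst cases over forcing terms, and apply once the modes of Remark 4.1 are included.

**Reaction and Diffusion.** For $\partial_x^2$, the eigenvalues are $-k^2$ and $\alpha=1$. EKL has uniform order $q+1$, as does EK1 up to the logarithmic factor.

**Schrödinger Equations.** For $\mathrm i\partial_x^2$, the eigenvalues are $-\mathrm ik^2$ and $\alpha=0$. The uniform order is $q+q/(q+1)$, attained at $k^2\asymp h^{-q/(q+1)}$.

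**Dispersion with Viscosity.** For $\partial_x^2-\partial_x^3$, the eigenvalues $-k^2+\mathrm ik^3$ satisfy $|\lambda|^{2/3}\le1+k^2$, and the two sides are comparable for $k\neq0$. Thus $\alpha=2/3$ and the uniform order is $q+3q/(3q+1)$.

**A Reaction That Switches On.** In Theorem 1, the rate $b$ vanishes until time $1-\ell$, where $\ell=h^{2q/(2q+1)}$, and then reaches size $1/\ell$. The order falls to $q+q/(2q+1)$. By the proof of Theorem 4, the calibrated credible interval at $t=1$, at any fixed level, excludes the true value for all small $h$.

## 6 Conclusion

We have determined the uniform order of Gaussian ODE filters on two classes of stiff problems, and the extent to which their calibrated error bars can fail.

The analysis assumes exact initialisation, one global scale parameter and quasi-uniform grids. It does not give uniform constants for problems whose nonlinearity is itself stiff, such as the van der Pol oscillator. For constant dissipative matrices that are far from normal, our results place the order between $q+q/(2q+1)$ and $q+q/(q+1)$ but do not determine it. We also do not know whether the logarithm in Theorem 3 is needed.

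---

# Supplementary Material

**Additional Notation.** We extend elements of $\mathcal H$ by zero to $t<0$ and put $t_i=ih$ for $i<0$. The conditions $\Lambda_ig=0$ then hold trivially for $i\le0$. A *cell* is an interval $I_i=[t_{i-1},t_i]$, of length $h_i$. Norms are taken over $(-\infty,t_n]$ unless an interval is indicated. We write $\Lambda g=(\Lambda_ig)_{i=1}^n$.

## Appendix A: Auxiliary Results

**Interpolation Inequalities.** Let $k\in\{q,q+1\}$, let $J$ be an interval of length $\ell$, and let $g\in H^k(J)$. For $0\le j<k$,

$$\|g^{(j)}\|_{\infty,J}\lesssim\ell^{-j-1/2}\|g\|_{2,J}+\ell^{k-j-1/2}\|g^{(k)}\|_{2,J}. \tag{A.1}$$

If $J$ is a union of at least $k$ cells, then

$$\|g\|_{\infty,J}\lesssim\max_{t_i\in J}|g(t_i)|+h^{k-1/2}\|g^{(k)}\|_{2,J}. \tag{A.2}$$

Both are standard. Subtract a Taylor polynomial of degree $k-1$ and use equivalence of norms on polynomials, working on $k$ cells at a time for (A.2). Applying the scalar inequalities to $a^*g$ shows that the constants do not depend on $d$.

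Summing the squares of (A.1) over a tiling of the half-line gives, for $g\in\mathcal H$, every $\ell>0$ and $0\le j\le q+1$,

$$\|g^{(j)}\|_2\lesssim\ell^{-j}\|g\|_2+\ell^{q+1-j}\|g\|_{\mathcal H}. \tag{A.3}$$

Suppose $R\in H^q(-\infty,t_n)$ vanishes at all nodes, and $\Theta>0$ varies by a factor at most $e^2$ on each cell. Applying (A.2) and (A.1) on blocks of $q$ cells gives

$$\|\Theta R^{(j)}\|_2+h^{1/2}\|\Theta R^{(j)}\|_\infty\lesssim h^{q-j}\|\Theta R^{(q)}\|_2,\qquad 0\le j<q. \tag{A.4}$$

**Staircases.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. The *staircase* with real nodal values $x_i$ is

$$S(t)=x_{i-1}+(x_i-x_{i-1})\,\chi\big((t-t_{i-1})/h_i\big),\qquad t\in I_i.$$

It is constant near each node. Hence, for $1\le j\le q+1$,

$$\Lambda_i(Sg)=x_i\Lambda_ig,\qquad \|S^{(j)}\|_{\infty,I_i}\lesssim h^{-j}|x_i-x_{i-1}|. \tag{A.5}$$

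**Bumps.** Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Set

$$(\Psi r)(t)=\sum_{i=1}^n r_i\,(t-t_i)\,\psi\big(\kappa(t-t_i)/h\big).$$

The summands have disjoint supports and vanish at all nodes. Thus, whatever the matrices $B_i$, we have for $0\le j\le q+1$

$$\Lambda\Psi r=r,\qquad\|(\Psi r)^{(j)}\|_2\lesssim h^{1-j}\|r\|_h,\qquad\|(\Psi r)^{(j)}\|_\infty\lesssim h^{1-j}\|r\|_\infty\le h^{1/2-j}\|r\|_h. \tag{A.6}$$

In particular $\Lambda$ is onto, so the conditioning in (2) is always well defined.

## Appendix B: Reduction to the Posterior Covariance

**Lemma 1.** *Under Assumption 1, $\|g\|_\infty\lesssim\varepsilon\|g\|_{\mathcal H}$ for all $g\in\mathcal N$. Consequently, the function $v$ in (3) satisfies $\|v\|_{\mathcal H}\lesssim\varepsilon$ and $\|v\|_\infty\lesssim\varepsilon^2$.*

*Proof.* **Step One.** We construct a positive quadrature rule by a least-squares correction, as in Huybrechs (2009). Let $J$ consist of $n_0$ cells, and let sums run over their right endpoints. For real polynomials $P$ of degree at most $2q$,

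$$\Big|\int_JP-\sum h_iP(t_i)\Big|\le h\int_J|P'|\le\frac{C}{n_0}\int_J|P|.$$

For large $n_0=n_0(q,\kappa)$, it follows that $\sum h_iP(t_i)^2\ge\frac12\int_JP^2$ when $\deg P<q$. Hence there is a polynomial $P_0$ of degree less than $q$ with

$$\sum h_iP_0(t_i)P(t_i)=\int_JP-\sum h_iP(t_i)\qquad\text{whenever }\deg P<q.$$

Taking $P=P_0$ gives $\int_JP_0^2\le(2C/n_0)\int_J|P_0|$. So $\|P_0\|_{\infty,J}\le1$ for large $n_0$. The weights $w_i=h_i(1+P_0(t_i))$ lie in $[0,2h]$ and are exact for degree less than $q$. By Taylor's theorem, their error on $G\in W^{q,1}(J)$ is at most $C\varepsilon\int_J|G^{(q)}|$.

**Step Two.** Let $0\ne g\in\mathcal N$ and $G=(|g|^2)'$. Assumption 1 gives $G(t_i)\le2L|g(t_i)|^2$. Tile $(-\infty,t_k]$ by blocks of $n_0$ cells and apply Step One:

$$|g(t_k)|^2\le4Lh\sum_{i=1}^k|g(t_i)|^2+C\varepsilon\int|G^{(q)}|.$$

The Leibniz rule and (A.3), with $\ell^{q+1}=\|g\|_2/\|g\|_{\mathcal H}$, give

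$$\int|G^{(q)}|\lesssim\sum_{j=0}^{q+1}\|g^{(j)}\|_2\|g^{(q+1-j)}\|_2\lesssim\|g\|_2\|g\|_{\mathcal H}\le\|g\|_\infty\|g\|_{\mathcal H}.$$

For $8Lh\le1$, the discrete Grönwall inequality yields $\max_k|g(t_k)|^2\lesssim\varepsilon\|g\|_\infty\|g\|_{\mathcal H}$. By (A.2),

$$\|g\|_\infty^2\lesssim\varepsilon\|g\|_\infty\|g\|_{\mathcal H}+h\varepsilon^2\|g\|_{\mathcal H}^2,$$

which proves the first claim. The others follow from $\|v\|_{\mathcal H}^2=a^*v(t)$. ∎

**Proposition 1.** *Under Assumptions 1–3, $\mathrm{Err}\lesssim V(\Gamma+h^{q+1})$.*

*Proof.* Let $e=m_n-y$. For $g\in\mathcal N$, orthogonality and integration by parts give

$$\langle e,g\rangle=-g^{(q)}(t_n)^*y^{(q+1)}(t_n)+\int_0^{t_n}(g^{(q)})^*y^{(q+2)},\qquad|\langle e,g\rangle|\le V\|g^{(q)}\|_\infty. \tag{B.1}$$

Write $\delta=(\delta_i)_{i\le n}$. Since $e-\Psi\delta\in\mathcal N$, equations (3) and (A.6) imply

$$|a^*e(t)|\le V\|v^{(q)}\|_\infty+C\varepsilon^{-1}\|v\|_{\mathcal H}\|\delta\|_h+|(\Psi\delta)(t)|. \tag{B.2}$$

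Let $E_n=\sup_{t\le t_n}|m_n(t)-y(t)|$, so that $E_0=0$. By Lemma 1 and (A.6), $E_n\lesssim V\Gamma+\|\delta\|_h$.

To bound the prediction error, let $P$ be the Taylor polynomial of degree $q$ of $y$ at $t_n$. On $I_n$, the function $m_n-P$ is a polynomial of degree at most $2q+1$, bounded by $E_n+Vh^{q+1}$. Markov's inequality bounds its $j$-th derivative at $t_n$ by $Ch^{-j}(E_n+Vh^{q+1})$. Therefore

$$\|m_n-y\|_{\infty,I_{n+1}}\lesssim E_n+Vh^{q+1},$$

and this also holds for $n=0$. Assumption 2 now gives $|\delta_i|\lesssim E_{i-1}+Vh^{q+1}$. Thus

$$E_n^2\lesssim V^2(\Gamma+h^{q+1})^2+h\sum_{i<n}E_i^2,$$

and the discrete Grönwall inequality concludes the proof. ∎

## Appendix C: Proof of Theorem 1

Set $\ell=\varepsilon^{2/(2q+1)}$. Then $\varepsilon=\ell^{q+1/2}$, the claimed rate is $\varepsilon\ell^{1/2}$, and $h/\ell\to0$ as $h\to0$.

**Upper Bound.** By (A.1) and Lemma 1, every $g\in\mathcal N$ satisfies

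$$\|g^{(q)}\|_\infty\lesssim\ell^{-q}\|g\|_\infty+\ell^{1/2}\|g\|_{\mathcal H}\lesssim\ell^{1/2}\|g\|_{\mathcal H}. \tag{C.1}$$

Hence $\Gamma\lesssim\varepsilon\ell^{1/2}$, and Proposition 1 applies.

**Lower Bound.** For $u\le0$, define

$$\zeta(u)=1-\tfrac12\int_{-\infty}^u\chi(x+1)e^x\,dx.$$

This function is nonincreasing, lies in $[\frac12,1]$, equals $1$ for $u\le-1$, and has $\zeta^{(q)}(0)=-\frac12$. Put $\zeta_\ell(t)=\zeta((t-1)/\ell)$ and $b=\zeta_\ell'/\zeta_\ell$, so that $-C/\ell\le b\le0$.

The equation is linear, so $\delta=0$ and $e=m_N-\varphi\in\mathcal N$. For real $g\in\mathcal N$, (B.1) becomes

$$\langle e,g\rangle=-g^{(q)}(1). \tag{C.2}$$

**Step One.** We bound $\|e\|_{\mathcal H}$ from below. Let $S$ be the staircase with values $\min\{2t_i,1\}$, $i\ge0$, and let $g=S\zeta_\ell$. Since $\zeta_\ell'=b\zeta_\ell$, (A.5) shows that $g\in\mathcal N$. For $\ell\le1/4$, we have $g=S$ on $[0,\frac34]$ and $g=\zeta_\ell$ on $[\frac34,1]$. Thus

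$$\|g\|_{\mathcal H}^2\lesssim\varepsilon^{-2}+\ell^{-2q-1}=2\varepsilon^{-2},\qquad|g^{(q)}(1)|=\tfrac12\ell^{-q}.$$

By (C.2), $\|e\|_{\mathcal H}\gtrsim\varepsilon\ell^{-q}=\ell^{1/2}$.

**Step Two.** We transfer this bound to $e(1)$. Let $\theta\in(0,1)$ be a small constant. Choose $J=[t_k,1]$ with length in $[\theta\ell,2\theta\ell]$, and put $D=\|e\|_{\infty,J}$. For small $h$, the interval $J$ contains at least $q$ cells. Since $e'(t_i)=b(t_i)e(t_i)$, (A.2) gives

$$\|e'\|_{\infty,J}\lesssim D/\ell+h^{q-1/2}\|e\|_{\mathcal H}.$$

Also $D\le|e(1)|+2\theta\ell\|e'\|_{\infty,J}$. For small $\theta$, it follows that

$$D\le2|e(1)|+C\ell h^{q-1/2}\|e\|_{\mathcal H}. \tag{C.3}$$

On the other hand, (C.2) and (A.1) give

$$\|e\|_{\mathcal H}^2=|e^{(q)}(1)|\le C(\theta\ell)^{-q}D+C(\theta\ell)^{1/2}\|e\|_{\mathcal H}.$$

By Step One, the last term is at most $\frac12\|e\|_{\mathcal H}^2$ for small $\theta$. Fix such a $\theta$. Then

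$$D\gtrsim\ell^q\|e\|_{\mathcal H}^2\gtrsim\varepsilon\|e\|_{\mathcal H}.$$

Since $\ell h^{q-1/2}=\varepsilon(h/\ell)^{q-1/2}=o(\varepsilon)$, (C.3) yields $|e(1)|\gtrsim\varepsilon\|e\|_{\mathcal H}\gtrsim\varepsilon\ell^{1/2}$. ∎

## Appendix D: Localisation for Constant Coefficients

In this appendix $B_i=A$, where $A$ is normal and its eigenvalues satisfy $\operatorname{Re}\lambda\le0$. Define

$$\rho(\lambda):=h+\frac1{1+|\operatorname{Re}\lambda|+\varepsilon|\lambda|^{q+1}},\qquad\|g\|_\star:=\|g\|_{\mathcal H}+\varepsilon^{-1}\|\Lambda g\|_h.$$

Informally, $\rho(\lambda)$ is the correlation time of the posterior in the mode $\lambda$. The term $\varepsilon|\lambda|^{q+1}$ is damping introduced by the prior.

**Lemma 2.** *Let $\bar\rho$ be the maximum of $\rho(\lambda)$ over the eigenvalues of $A$. For all $g\in\mathcal H$,*

$$\|g\|_2\lesssim\varepsilon\bar\rho\|g\|_\star,\qquad\|g\|_\infty\lesssim\varepsilon\bar\rho^{1/2}\|g\|_\star,\qquad\|g^{(q)}\|_\infty\lesssim h^{1/2}\|g\|_\star.$$

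*Proof.* By (A.6) and $\bar\rho\ge h$, we may subtract $\Psi\Lambda g$ and assume $g\in\mathcal N$. By unitary diagonalisation and summation of squares, we may assume $A=\lambda$ is scalar. Write $\omega=|\lambda|$.

**Step One.** Suppose $\omega>0$ and put $H=\max\{h,1/\omega\}$. Any interval $J\subset(-\infty,t_n]$ of length $(2q+1)H$ contains $q+1$ nodes at mutual distance at least $H$. Let $P$ be a Taylor polynomial of degree $q$ of $g$ on $J$, and let $D=H^{q+1/2}\|g^{(q+1)}\|_{2,J}$. Then $|g-P|\lesssim D$ and $|g'-P'|\lesssim D/H\le\omega D$ on $J$.

The polynomial $U=P'-\lambda P$ is therefore $O(\omega D)$ at the chosen nodes. Lagrange interpolation gives $\|U^{(j)}\|_{\infty,J}\lesssim\omega H^{-j}D$. Since

$$P=-\sum_{j=0}^q\lambda^{-j-1}U^{(j)}$$

and $\omega H\ge1$, we obtain $\|g\|_{\infty,J}\lesssim D$. By (A.1) and tiling,

$$\|g^{(j)}\|_2+H^{1/2}\|g^{(j)}\|_\infty\lesssim H^{q+1-j}\|g\|_{\mathcal H},\qquad0\le j\le q. \tag{D.1}$$

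If $\omega h\ge1$, then $H=h$ and the lemma follows.

**Step Two.** Suppose $\omega h<1$. By (D.1),

$$\omega^{q+1}\|g\|_2+\omega\|g^{(q)}\|_2\lesssim\|g\|_{\mathcal H},$$

which also holds if $\omega=0$. The residual $R=g'-\lambda g$ vanishes at the nodes and has $\|R^{(q)}\|_2\lesssim\|g\|_{\mathcal H}$. With $\nu=\varepsilon\omega^{q+1}$, (A.4) gives $\|R+\nu g\|_2\lesssim\varepsilon\|g\|_{\mathcal H}$. Moreover,

$$g(t)=\int_0^te^{(\lambda-\nu)(t-s)}(R+\nu g)(s)\,ds.$$

On $[0,1]$, the $L^1$ norm and the squared $L^2$ norm of this convolution kernel are at most $2\rho(\lambda)$. Young's inequality proves the first two claims.

For the third, write $g^{(q)}=\lambda^qg+\sum_{j<q}\lambda^{q-1-j}R^{(j)}$. The sum is $O(h^{1/2}\|g\|_{\mathcal H})$ by (A.4). So is the first term, by the second claim and the inequality $\omega^{2q}\varepsilon^2\rho(\lambda)\le2h$. ∎

**Proposition 2.** *There is a constant $C_*\ge2$, depending only on $q$ and $\kappa$, with the following property. Let $\rho\ge h$, and suppose that $\rho\le\rho(\lambda)\le2\rho$ for every eigenvalue of $A$. Let $u\in\mathcal H$ satisfy*

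$$\Lambda u=r,\qquad|\langle u,g\rangle|\le M\|g\|_\infty\quad\text{for all }g\in\mathcal N,$$

*and put $Q=\varepsilon M+\varepsilon^{-1}\|r\|_\infty$. Then $\|u\|_\infty\lesssim\varepsilon\rho Q$, and:*

- *(a) If $\rho\le C_*h$, then $\|u^{(q)}\|_\infty\lesssim hQ$.*
- *(b) If $\rho>C_*h$, then $\|u^{(q)}-A^qu\|_\infty\lesssim hQ$.*

*In both cases, $\|u^{(q)}\|_\infty\lesssim\varepsilon^{-1}Q\max_{\lambda\in\operatorname{spec}A}\Delta_h(\lambda)$.*

*Proof.* Fix $s\in[0,t_n]$. Step One bounds the energy of $u$ within distance $\rho$ of $s$. Steps Two and Three refine this to distance $h$.

**Step One.** Let $\Phi$ be the staircase with values $\exp(-\beta|t_i-s|/\rho)$, where $\beta\in(0,1]$ will be chosen small. Then $\Phi\le1$ and $\Phi(t)\asymp e^{-\beta|t-s|/\rho}$. By (A.5) and the chain rule,

$$|(\Phi^k)^{(j)}|\lesssim\beta\rho^{-1}h^{1-j}\Phi^k,\qquad k\in\{-1,1,2\},\quad1\le j\le q+1. \tag{D.2}$$

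Put $w=\Phi u$ and define $K_\pm$ by

$$\Phi u^{(q+1)}=w^{(q+1)}+K_-,\qquad\Phi^{-1}(\Phi^2u)^{(q+1)}=w^{(q+1)}+K_+.$$

The Leibniz rule, (D.2), (A.3) with $\ell=h$, and Lemma 2 give

$$\|K_\pm\|_2\lesssim\frac\beta\rho\sum_{j=1}^{q+1}h^{1-j}\|w^{(q+1-j)}\|_2\lesssim\frac\beta\rho\big(\varepsilon^{-1}\|w\|_2+h\|w\|_{\mathcal H}\big)\lesssim\beta\|w\|_\star.$$

Consequently,

$$\|w\|_{\mathcal H}^2\le|\langle u,\Phi^2u\rangle|+C\beta\|w\|_\star^2. \tag{D.3}$$

Write $\Phi^kr=(\Phi(t_i)^kr_i)_i$ and $D=\varepsilon^{-1}\|\Phi r\|_h$. Then $\|w\|_\star=\|w\|_{\mathcal H}+D$ and $D\lesssim(\rho/\beta)^{1/2}Q$. The function $g_0=\Phi^2u-\Psi(\Phi^2r)$ lies in $\mathcal N$ by (A.5) and (A.6). Hence, by Lemma 2,

$$|\langle u,g_0\rangle|\lesssim M\big(\|w\|_\infty+h\|r\|_\infty\big)\lesssim\rho^{1/2}Q\|w\|_\star+\rho Q^2.$$

Since $\Phi\asymp\Phi(t_i)$ on the support of the $i$-th bump,

$$|\langle u,\Psi(\Phi^2r)\rangle|\lesssim\|\Phi u^{(q+1)}\|_2\,D\lesssim\|w\|_\star D.$$

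Inserting both bounds in (D.3) gives

$$\|w\|_\star^2\le C\beta\|w\|_\star^2+C(D+\rho^{1/2}Q)\|w\|_\star+C(D^2+\rho Q^2).$$

Fix $\beta$ with $C\beta\le\frac12$. Then $\|w\|_\star\lesssim\rho^{1/2}Q$. Using Lemma 2, $\Phi(s)\asymp1$, and the fact that $s$ is arbitrary, we conclude that

$$\|\Phi u^{(q+1)}\|_2\lesssim\rho^{1/2}Q,\qquad\|u\|_\infty\lesssim\varepsilon\rho Q. \tag{D.4}$$

For any fixed $C_*$, claim (a) follows from (D.4) and (A.1) on the cell containing $s$.

**Step Two.** Let $\rho>C_*h$, and write $\omega=\|A\|$ and $\eta=\omega h$. Every eigenvalue has $\rho(\lambda)-h\ge\rho/2$, so

$$1+|\operatorname{Re}\lambda|+\varepsilon|\lambda|^{q+1}\le2/\rho,\qquad\eta^{q+1}\le2/C_*\le1. \tag{D.5}$$

Put $u_0=u-\Psi r\in\mathcal N$ and $R=u_0'-Au_0$. Then $R$ vanishes at all nodes, and $\|(\Psi r)^{(j)}\|_\infty\lesssim h^{q+1-j}Q$. We will repeatedly use the identity

$$g^{(k)}=A^kg+\sum_{j<k}A^{k-1-j}(g'-Ag)^{(j)}. \tag{D.6}$$

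Let $\Omega(t)=1/\cosh(\gamma(t-s)/h)$, where $\gamma\in(0,1]$ will be chosen small, and require $C_*\ge2/\gamma$. Then

$$|(\Omega^2)^{(j)}|\lesssim(\gamma/h)^j\Omega^2,\qquad\Omega(t)/\Phi(t)\lesssim e^{-\gamma|t-s|/(2h)}.$$

We will bound

$$X:=\|\Phi\Omega R^{(q)}\|_2.$$

Inequality (A.4) applies with $\Theta=\Phi\Omega$. Below, only constants written $C_\gamma$ depend on $\gamma$.

By (D.4) and (D.5), $\|A^{q+1}u_0\|_\infty\lesssim Q$. Thus (D.6) and (A.4) give

$$\Phi\Omega u^{(q+1)}=\Phi\Omega R^{(q)}+F_1,\qquad\|F_1\|_2\le C\eta X+C_\gamma h^{1/2}Q. \tag{D.7}$$

Now let $g$ solve $g'-Ag=\Omega^2R$ with $g(0)=0$. Then $g\in\mathcal N$. Since $\|e^{tA}\|\le1$ for $t\ge0$,

$$\|g\|_\infty\le\int\Omega^2|R|\le\|\Omega/\Phi\|_2\,\|\Phi\Omega R\|_2\le C_\gamma h^{q+1/2}X.$$

Using (D.6), (A.4) and $\omega\le1/h$, we get

$$\|g^{(k)}\|_\infty\le C_\gamma h^{q+1/2-k}X,\qquad0\le k\le q. \tag{D.8}$$

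Expanding with the Leibniz rule and (D.6) gives

$$(\Phi^2g)^{(q+1)}=\Phi\Omega\big(\Phi\Omega R^{(q)}+F_2\big)+\Phi^2G, \tag{D.9}$$

where

$$F_2=\frac\Phi\Omega\Big[(\Omega^2R)^{(q)}-\Omega^2R^{(q)}+\sum_{j<q}A^{q-j}(\Omega^2R)^{(j)}\Big],$$

$$G=A^{q+1}g+\sum_{j=1}^{q+1}\binom{q+1}j\frac{(\Phi^2)^{(j)}}{\Phi^2}\,g^{(q+1-j)}.$$

Pointwise, $|F_2|\lesssim(\gamma+\eta)\sum_{j<q}h^{j-q}\Phi\Omega|R^{(j)}|$. Hence (A.4), (D.2), (D.5) and (D.8) give

$$\|F_2\|_2\le C(\gamma+\eta)X,\qquad\|G\|_\infty\le C_\gamma h^{1/2}X/\rho.$$

**Step Three.** We test $u$ against $\Phi^2g\in\mathcal N$. By hypothesis and (D.8),

$$|\langle u,\Phi^2g\rangle|\le M\|g\|_\infty\le C_\gamma h^{1/2}QX.$$

By (D.4) and $\|\Phi\|_2\lesssim\rho^{1/2}$, the last term of (D.9) contributes at most

$$\|\Phi u^{(q+1)}\|_2\,\|\Phi\|_2\,\|G\|_\infty\le C_\gamma h^{1/2}QX$$

to this inner product. The remaining contribution is the $L^2$ inner product of $\Phi\Omega R^{(q)}+F_1$ and $\Phi\Omega R^{(q)}+F_2$. Therefore

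$$X^2\le C(\gamma+\eta)X^2+C_\gamma h^{1/2}QX.$$

Choose $\gamma$ small and then, using (D.5), $C_*$ large, so that $C(\gamma+\eta)\le\frac12$. We obtain $X\lesssim h^{1/2}Q$. By (A.4), $|R^{(j)}(s)|\lesssim h^{q-j}Q$ for $j<q$. By (D.6),

$$|u_0^{(q)}(s)-A^qu_0(s)|\lesssim hQ.$$

The same bound holds with $\Psi r$ in place of $u_0$, which proves (b).

Finally, in case (b), $\|u^{(q)}\|_\infty\lesssim\varepsilon^{-1}Q(h\varepsilon+\varepsilon^2\rho\,\omega^q)$. Applying (D.5) to an eigenvalue of modulus $\omega$ gives the last claim. In case (a), it follows from $\Delta_h\ge h\varepsilon$. ∎

## Appendix E: Proofs of Theorems 2 and 3

### E.1 Proof of Theorem 2

Apply Proposition 2 to $v$ with $\rho=\rho(\lambda)$, $M=1$ and $r=0$, so that $Q=\varepsilon$. This gives $\Gamma\lesssim\Delta_h(\lambda)$, and Proposition 1 gives the upper bound.

We next prove the bound at $t=1$. Suppose first that $\rho\le C_*h$. The second term of (4) is at most $C_*h\varepsilon$ if $|\lambda|h\le1$, and at most $\varepsilon/|\lambda|\le h\varepsilon$ otherwise. Thus $\Delta_h(\lambda)\lesssim h^{q+1}$, and the bound is trivial.

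Suppose now that $\rho>C_*h$, and let $v=v_{N,1,1}$. Since $\delta=0$, (3) and (B.1) give $|e(1)|=|v^{(q)}(1)|$. By Proposition 2(b) and $v(1)=\|v\|_{\mathcal H}^2$,

$$|e(1)|\ge|\lambda|^q\|v\|_{\mathcal H}^2-Ch\varepsilon. \tag{E.1}$$

Let $S$ be the staircase with values $\max\{0,1-(1-t_i)/(\rho-h)\}$, and set $g(t)=S(t)e^{\lambda(t-1)}$. Since $\rho-h\le1$, the function $S$ vanishes near $0$. Hence $g\in\mathcal N$ and $g(1)=1$.

The support of $g$ lies in $[1-\rho,1]$, where the exponential is bounded by (D.5). Using (A.5) and (D.5) again,

$$|g^{(q+1)}|\lesssim|\lambda|^{q+1}+\rho^{-1}\sum_{j=1}^{q+1}h^{1-j}|\lambda|^{q+1-j}\lesssim\frac1{\varepsilon\rho}.$$

By (3), $\|v\|_{\mathcal H}^2\ge\|g\|_{\mathcal H}^{-2}\gtrsim\varepsilon^2\rho$. Substituting in (E.1) gives $|e(1)|\ge c\Delta_h(\lambda)-Ch^{q+1}$.

In both cases, the first prediction gives $\mathrm{Err}\ge\varphi(t_1)\gtrsim h^{q+1}$. Together, the two lower bounds imply $\mathrm{Err}\gtrsim\Delta_h(\lambda)$. ∎

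### E.2 Proof of Theorem 3

Let $\omega_*=\varepsilon^{-1/(q+1-\alpha)}$. Then $1\le\omega_*\le1/h$ and $h^{p(\alpha)}=\varepsilon/\omega_*$. By Proposition 1, the upper bounds reduce to bounds on $\Gamma$.

**Step One.** Suppose $B_i=A$ for all $i$. Assumption 4 gives, for each eigenvalue,

$$\Delta_h(\lambda)\le h\varepsilon+\min\{K\varepsilon^2|\lambda|^{q-\alpha},\ \varepsilon/|\lambda|\}\lesssim\varepsilon/\omega_*.$$

In an orthonormal eigenbasis, the $k$-th coordinate of $v$ satisfies the hypotheses of Proposition 2 with $M=|a_k|$ and $r=0$. Summing squares gives $\Gamma\lesssim\varepsilon/\omega_*$.

**Step Two.** For general $B_i$, write $\Lambda^A,\mathcal N^A$ for the objects defined by $A$. By Lemma 1,

$$|\Lambda_i^Av|=|(B_i-A)v(t_i)|\lesssim\varepsilon^2.$$

If $g\in\mathcal N^A$, then $\|\Lambda g\|_\infty\le L\|g\|_\infty$ and $g-\Psi\Lambda g\in\mathcal N$. By (3), (A.6) and Lemma 1,

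$$|\langle g,v\rangle|\le|(g-\Psi\Lambda g)(t)|+\|\Psi\Lambda g\|_{\mathcal H}\|v\|_{\mathcal H}\lesssim\|g\|_\infty.$$

Group the eigenvalues according to $\rho\le\rho(\lambda)<2\rho$, for $\rho=h,2h,4h,\dots$. Only the $O(\log(1/h))$ groups with $\rho\le2$ can be nonempty. Let $v_\rho$ be the orthogonal projection of $v$ onto the spectral subspace of a group, and let $\omega_\rho$ be the largest modulus in that group.

The two displayed bounds pass to $v_\rho$, so Proposition 2 applies with $Q\lesssim\varepsilon$. It gives $\|v_\rho^{(q)}\|_\infty\lesssim h\varepsilon$ if $\rho\le C_*h$, and otherwise

$$\|v_\rho^{(q)}\|_\infty\lesssim h\varepsilon+\varepsilon^2\rho\,\omega_\rho^q.$$

**Step Three.** In the latter case, (D.5) and Assumption 4 give $\omega_\rho^{q+1}\le2/(\varepsilon\rho)$ and $\omega_\rho^\alpha\le2K/\rho$. With $x=\rho\,\omega_*^\alpha$, these imply respectively

$$\varepsilon^2\rho\,\omega_\rho^q\lesssim\frac\varepsilon{\omega_*}x^{1/(q+1)}\qquad\text{and, if }\alpha>0,\qquad\varepsilon^2\rho\,\omega_\rho^q\lesssim\frac\varepsilon{\omega_*}x^{1-q/\alpha}.$$

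Use the first bound for $x\le2$ and the second for $x>2$. The latter range is empty when $\alpha=0$.

For $\alpha<1$, both sums over dyadic $\rho$ are geometric and total $O(\varepsilon/\omega_*)$. For $\alpha=1$, each term is $O(\varepsilon/\omega_*)=O(h\varepsilon)$. By orthogonality of the spectral subspaces,

$$\Gamma\lesssim\varepsilon/\omega_*+h\varepsilon\sqrt{\log(1/h)}.$$

The first term dominates when $\alpha<1$.

**Step Four.** For the lower bound, choose $\lambda$ with $|\lambda|=\omega_*$ and $\operatorname{Re}\lambda=1-\omega_*^\alpha$. The corresponding real $2\times2$ matrix is normal and satisfies Assumption 4 with $K=1$. Moreover,

$$\Delta_h(\lambda)=h^{q+1}+\tfrac12h^{p(\alpha)}.$$

Both lower bounds now follow from Theorem 2. ∎

## Appendix F: Proof of Theorem 4

Put $\varsigma=h^{q/(2q+1)}$ under Assumptions 1–3, and $\varsigma=h^{1/2}$ under Assumptions 1–4. In either case,

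$$\|g^{(q)}\|_\infty\lesssim\varsigma\|g\|_{\mathcal H}\qquad\text{for all }g\in\mathcal N. \tag{F.1}$$

In the first case, this is (C.1). In the second, Lemma 1 gives $\|\Lambda^Ag\|_h\lesssim\|g\|_\infty\lesssim\varepsilon\|g\|_{\mathcal H}$, so (F.1) follows from the third inequality of Lemma 2.

**Step One.** By (F.1) and Lemma 1, $\Gamma\lesssim\varsigma\varepsilon$. Proposition 1 and Assumption 2 then give $\|\delta\|_h\lesssim V\varsigma\varepsilon$. Since $\Psi\delta$ vanishes at the nodes, (B.2) yields

$$|a^\top(m_n-y)(t_i)|\lesssim V\varsigma\,\|v_{n,t_i,a}\|_{\mathcal H}. \tag{F.2}$$

**Step Two.** The sum $\sum_nz_n^\top\Sigma_n^{-1}z_n$ is the block Cholesky expansion of the quadratic form of the centred data in the inverse Gram matrix. That form is the squared norm of the least-norm interpolant. Hence, with $n=N$,

$$Nd\,\hat\sigma^2=\|m_N-\tau\|_{\mathcal H}^2.$$

Let $e=m_N-y$ and $g=e-\Psi\delta\in\mathcal N$. By (B.1), (F.1) and (A.6),

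$$\|g\|_{\mathcal H}^2\le|\langle e,g\rangle|+|\langle\Psi\delta,g\rangle|\lesssim V\varsigma\|g\|_{\mathcal H}.$$

Thus $\|e\|_{\mathcal H}\lesssim V\varsigma$. Once $\vartheta\varsigma$ is small enough, it follows that

$$\hat\sigma\asymp(h/d)^{1/2}\|y^{(q+1)}\|_2.$$

Together with (F.2), this gives $\mathcal Z\lesssim\vartheta\sqrt d\,\varsigma h^{-1/2}$, which proves both upper bounds.

**Step Three.** In the example of Theorem 1, $d=\vartheta=1$ and $\hat\sigma\asymp h^{1/2}$. Also $\|v_{N,1,1}\|_{\mathcal H}\lesssim\varepsilon$ by Lemma 1, while $|e(1)|\gtrsim\varepsilon h^{q/(2q+1)}$. The standardised error at $t=1$ is therefore at least

$$c\,h^{\frac q{2q+1}-\frac12}=c\,h^{-\frac1{4q+2}}.\qquad∎$$
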